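\documentclass[peerreview,a4paper,12pt]{IEEEtran}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{mycor}{Corollary}
\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\BSC}{BSC}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\DMCo}{\mathrm{DMC}_{\X,\ast}^{(o)}}
\newcommand{\MPb}{\mathcal{MP}_b(\X)}

\begin{document}

\sloppy

\title{Comparing Discrete Memoryless Channels by the Error Probabilities of All Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a discrete memoryless channel (DMC) $W$ can replace a DMC $V$ with the same input alphabet $\X$ without a change of code. We show that $W$ is more capable than $V$ if and only if, for every $\eps\in(0,1]$, the maximum-likelihood error probability of every block code over $W$ is at most a constant times its error probability over $V$ preceded by uniform input noise of probability $\eps$. The constant is $O(\eps^{-1}\log(|\X|/\eps))$, whatever the blocklength, the rate and the channels. In particular, every sequence of codes that is reliable over a binary symmetric channel is reliable over every binary-input symmetric DMC of strictly larger capacity. The proof rests on a Fano inequality which, in exchange for the same noise and a bound on the maximal error probability, does not involve the size of the code. We also obtain a sharp threshold for the maximal error probability of arbitrary codes of large minimum distance. Finally, we give a single-letter criterion for $W$ to be at least as good as $V$ for every code, with no constant and no noise. It implies that the noisiness topology is the coarsest topology that makes the error probabilities of all codes continuous.
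\end{abstract}

\section{Introduction}

Let $W$ and $V$ be two channels with the same finite input alphabet $\X$, and let $P_{e,\C}(W)$ be the error probability of a block code $\C$ over $W$ under maximum-likelihood decoding. If $V$ is degraded from $W$, then $P_{e,\C}(W)\leq P_{e,\C}(V)$ for every code. This is the operational reason for ordering channels by degradation, and for identifying channels that are degraded from each other. Degradation is also necessary if arbitrary priors and randomized encoders are allowed \cite{Blackwell,Buscemi}. That result does not say which channels are better for ordinary codes.

Nasser studied the resulting space of equivalent channels in \cite{NasserTop,NasserCont}. He proved in \cite{NasserCont} that $P_{e,\C}$ is continuous for each fixed code under several topologies, among them the noisiness topology. This leaves two questions. Do the error probabilities of codes determine the channel and the topology? And how can the performance over one channel be bounded by the performance over another, uniformly over all codes of all lengths?

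K\"orner and Marton \cite{KornerMarton} called $W$ \emph{more capable} than $V$ if $I(p,W)\geq I(p,V)$ for every input distribution $p$. They showed that a good code for $V$ then has a subcode of almost the same rate that is good for $W$. The subcode may keep only a vanishing fraction of the codewords. For the code itself, \c{S}a\c{s}o\u{g}lu \cite[Chapter 7]{Sasoglu} used Fano's inequality to obtain, for binary inputs, a bound of the form $P_{e,\C}(W)\leq nP_{e,\C}(V)+h(P_{e,\C}(V))$, where $n$ is the blocklength and $h$ is the binary entropy in bits. This gives no information when $P_{e,\C}(V)\geq 1/n$. Refinements of Fano's inequality \cite{AGK,LiuVHV} bound the equivocation by $O(\sqrt n)$ when the maximal error probability is bounded away from 1, and this order cannot be improved.

In this paper, we remove the dependence on the blocklength at the price of an arbitrarily small perturbation of $V$. Let $V^{[\eps]}$ be the channel that replaces its input by a uniform letter with probability $\eps$ and then applies $V$. Our main result is that $W$ is more capable than $V$ if and only if
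\begin{equation}
\label{eqMain}
P_{e,\C}(W)\leq \frac{48}{\eps}\left(3+\log\frac{2|\X|}{\eps}\right)P_{e,\C}(V^{[\eps]})
\end{equation}
for every $\eps\in(0,1]$ and every code $\C$. No assumption is made on the rate, the linearity, the minimum distance or the error probability of $\C$. If all rows of $V$ have the same support and $I(p,W)\geq\kappa I(p,V)$ for some $\kappa>1$ and all $p$, a constant-factor bound holds with $V$ itself on the right. We do not know whether the perturbation can always be omitted.

For fixed $\eps$, the constant in \eqref{eqMain} can be replaced by one that tends to 1 as the minimum distance $d$ of the code grows. Here $d$ is a Hellinger distance, comparable to the Hamming distance when the rows of $V^{[\eps]}$ are distinct. If the maximal error probability over $V^{[\eps]}$ is bounded away from 1, then the maximal error probability over $W$ is exponentially small in $d$. For $W=V$ this is a threshold theorem for arbitrary codes and DMCs. Such theorems were proved for linear codes by Tillich and Z\'emor \cite{TillichZemor} over the binary symmetric channel, and in \cite{Pernice} over its non-binary analogue.

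We also treat the exact comparison. We show that $P_{e,\C}(W)\leq P_{e,\C}(V)$ for all codes if and only if the same inequality holds for MAP decoding of one letter under every prior. This condition is equivalent to degradation for binary inputs, and it is strictly weaker for larger alphabets. We deduce that the error probabilities of codes determine the channel up to equivalence, and that they generate the noisiness topology.

Section II contains the preliminaries. Section III deals with the exact comparison and its topological consequences. In Section IV, we prove a Fano inequality that does not involve the size of the code. In Section V, we use it to prove \eqref{eqMain}, the threshold theorem and their corollaries.

\section{Preliminaries}

\subsection{Channels, codes and error probabilities}

Throughout the paper, $\X$ is a finite set of size $q\geq2$ and $\Delta_\X$ is its probability simplex. Channels have input alphabet $\X$ and finite output alphabets, and logarithms are natural. We write $pW$ for the output distribution of $W$ under the input distribution $p$, and $P_W^o$ for the output distribution under uniform input. The $n$-fold memoryless extension of $W$ is $W^n$.

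A \emph{code} is a non-empty set $\C\subset\X^n$, for some $n\geq1$. A \emph{decoder} for $\C$ over $W$ is a stochastic matrix $D(c|y)$ from the outputs of $W^n$ to $\C$. Its error probability at $c\in\C$ is $e_c=1-\sum_yW^n(y|c)D(c|y)$. For a prior $\pi$ on $\C$, let
$$P_e(\pi,W^n)=\min_D\sum_c\pi(c)e_c=1-\sum_y\max_c\pi(c)W^n(y|c).$$
The uniform prior gives $P_{e,\C}(W)$. The \emph{maximal error probability} is
$$P_{\max,\C}(W)=\min_D\max_ce_c=\max_\pi P_e(\pi,W^n),$$
where the second equality is the minimax theorem.

Let $X\sim\pi$, let $Y$ be the output of $W^n$, and let $P(c|y)$ be the posterior. We denote the equivocation $H(X|Y)$ by $H(\pi,W^n)$. We have
\begin{equation}
\label{eqBasic}
P_e(\pi,W^n)\leq H(\pi,W^n),\qquad \E[1-P(X|Y)]\leq 2P_e(\pi,W^n).
\end{equation}
Indeed, if $r=\max_cP(c|y)$, then $1-r\leq-\log r\leq H(X|Y=y)$ and $1-\sum_cP(c|y)^2\leq1-r^2\leq2(1-r)$.

We extend the equivocation to non-negative weights $w$ on $\C$ by
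$$H(w,W^n)=\sum_{c,y}w(c)W^n(y|c)\log\frac{(wW^n)(y)}{w(c)W^n(y|c)}.$$
This function is continuous and homogeneous of degree one in $w$. Where $w(c)>0$,
\begin{equation}
\label{eqGradient}
\frac{\partial H(w,W^n)}{\partial w(c)}=\sum_yW^n(y|c)\log\frac{(wW^n)(y)}{w(c)W^n(y|c)}\geq0,
\end{equation}
so it is non-decreasing in each weight.

The \emph{minimum distance of $\C$ over $W$} is
$$d(\C,W)=\min_{\substack{c,c'\in\C\\c\neq c'}}\;\sum_{i=1}^n\sum_y\left(\sqrt{W(y|c_i)}-\sqrt{W(y|c_i')}\right)^2,$$
with $d(\C,W)=\infty$ if $|\C|=1$. If the rows of $W$ are distinct, it lies between two positive multiples of the minimum Hamming distance, with factors depending only on $W$.

\subsection{Channel orderings}

A channel $V$ is \emph{degraded} from $W$ if it is obtained by passing the output of $W$ through a stochastic matrix. Every decoder over $V$ then gives a decoder over $W$ with the same error probabilities. By data processing, $W$ is more capable than $V$ and $d(\C,W)\geq d(\C,V)$. Channels that are degraded from each other are \emph{equivalent}.

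Suppose that the coordinates of $X$ are sent over independent, possibly different, channels, and that the $i$-th channel is $T$. Let $Y_{\sim i}$ be the outputs other than $Y_i$, and let $p_i$ be the conditional distribution of $X_i$ given $Y_{\sim i}$. The chain rule gives
\begin{equation}
\label{eqChain}
H(X|Y)=H(X|Y_{\sim i})-\E\, I(p_i,T).
\end{equation}
Changing the channels one at a time yields the following known fact \cite{KornerMarton}.

\begin{mylem}
\label{lemTensor}
If $W$ is more capable than $V$, then $H(\pi,W^n)\leq H(\pi,V^n)$ for every $n$ and every prior $\pi$ on $\X^n$.
\end{mylem}

\subsection{Perturbations of a channel}

For $0\leq\eps\leq1$, define
$$V^{[\eps]}(y|x)=(1-\eps)V(y|x)+\eps P_V^o(y).$$
This is $V$ preceded by uniform input noise. It is also obtained by resampling the output of $V$ from $P_V^o$ with probability $\eps$. Hence $V^{[\eps]}$ is degraded from $V^{[\eps']}$ whenever $\eps'\leq\eps$.

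For a channel $U$ and $0\leq s\leq1$, let $U_s$ be $U$ followed by an erasure of probability $s$. For $B\geq0$, we say that $U$ is \emph{$B$-bounded} if $U(y|x)\leq e^BU(y|x')$ for all $x,x',y$.

\begin{mylem}
\label{lemPerturb}
Let $0<\eps\leq1$, $U=V^{[\eps/2]}$ and $B=\log(2q/\eps)$. Then $U$ is $B$-bounded, $U$ is degraded from $V$, and $V^{[\eps]}$ is degraded from $U_{\eps/2}$.
\end{mylem}
\begin{proof}
The first claim follows from $\frac\eps2P_V^o(y)\leq U(y|x)\leq qP_V^o(y)$, and the second was noted above. Replacing the erasures of $U_{\eps/2}$ by samples from $P_V^o$ gives $V^{[\eps']}$ with $\eps'=1-(1-\eps/2)^2\leq\eps$.
\end{proof}

\subsection{Blackwell measures and the noisiness topology}

The \emph{Blackwell measure} of $W$ is the distribution of the posterior of a uniform input. It belongs to the set $\MPb$ of Borel probability measures on $\Delta_\X$ whose mean is the uniform distribution. This set is compact and metrizable in the weak-$\ast$ topology.

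Let $\DMCo$ be the set of equivalence classes of channels. Blackwell measures identify $\DMCo$ with the finitely supported elements of $\MPb$. Under this identification the \emph{noisiness topology} is the weak-$\ast$ topology \cite{NasserTop}, and the reader may take this as its definition. Convergence of transition matrices on a fixed output alphabet implies convergence in this topology \cite{NasserTop}, and $I(p,\cdot)$ is continuous in it \cite{NasserCont}.

\subsection{Two inequalities for independent variables}

Let $Z$ be a function of $n$ independent random variables with finite ranges, and let $Z_i$ be any function of all of them but the $i$-th. The Efron--Stein inequality states that
\begin{equation}
\label{eqES}
\Var(Z)\leq\sum_{i=1}^n\E(Z-Z_i)^2.
\end{equation}
Write $\Ent(Z)=\E[Z\log Z]-\E Z\log\E Z$. If $Z$ and the $Z_i$ are positive, the subadditivity of entropy gives
\begin{equation}
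\label{eqEnt}
\Ent(Z)\leq\sum_{i=1}^n\E\left[Z\log\frac Z{Z_i}-Z+Z_i\right].
\end{equation}
Both can be found in \cite{BLM}.

\section{Exact comparison}

\subsection{A single-letter criterion}

For $\mu\in\MPb$, $a\in[0,\infty)^\X$ and a code $\C\subset\X^n$, define
$$g_\mu(a)=q\int\max_xa(x)p(x)\,d\mu(p),\qquad G_\mu(\C)=q^n\int\max_{c\in\C}\prod_{i=1}^np_i(c_i)\,d\mu^n(p_1,\ldots,p_n).$$
Since the mean of $\mu$ is uniform, $g_\mu(a)\geq\max_xa(x)$ and $G_\mu(\C)\geq1$. If $\mu$ is the Blackwell measure of $W$ and $a\in\Delta_\X$, then \cite[Proposition 8]{NasserCont}
\begin{equation}
\label{eqgG}
g_\mu(a)=1-P_e(a,W),\qquad G_\mu(\C)=|\C|\,(1-P_{e,\C}(W)).
\end{equation}

\begin{myprop}
\label{propExact}
For all $\mu,\nu\in\MPb$,
$$\sup_{n\geq1}\;\max_{\C\subset\X^n}\left(\frac{G_\nu(\C)}{G_\mu(\C)}\right)^{1/n}=\max_{a\in\Delta_\X}\frac{g_\nu(a)}{g_\mu(a)}.$$
\end{myprop}
\begin{proof}
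Call the left side $\rho$ and the right side $r$. By homogeneity, $g_\nu\leq rg_\mu$ on $[0,\infty)^\X$. When all the $p_j$ with $j\neq i$ are fixed, the integrand defining $G_\mu(\C)$ equals $\max_xa(x)p_i(x)$, where
$$a(x)=\max_{c\in\C:\,c_i=x}\;\prod_{j\neq i}p_j(c_j)$$
and an empty maximum is 0. Replacing $\mu$ by $\nu$ in one coordinate therefore multiplies the integral by at most $r$. Doing so in every coordinate shows that $\rho\leq r$.

Conversely, fix $a\in\Delta_\X$ and partition $\X^n$ into its at most $(n+1)^q$ type classes. On a type class $T$, the product $\prod_ia(c_i)$ has a constant value $a_T$. Thus
$$g_\mu(a)^n=q^n\int\max_T\left\{a_T\max_{c\in T}\prod_{i=1}^np_i(c_i)\right\}d\mu^n,$$
which lies between $\max_Ta_TG_\mu(T)$ and $\sum_Ta_TG_\mu(T)$. The same holds for $\nu$. Each type class is a code, so
$$g_\nu(a)^n\leq\sum_Ta_TG_\nu(T)\leq\rho^n\sum_Ta_TG_\mu(T)\leq(n+1)^q\rho^ng_\mu(a)^n.$$
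Taking $n$-th roots and letting $n\to\infty$ gives $r\leq\rho$.
\end{proof}

\begin{mythe}
\label{theExact}
For two channels $W$ and $V$, the following are equivalent:
\begin{itemize}
\item $P_{e,\C}(W)\leq P_{e,\C}(V)$ for every code $\C$ of every length.
\item $P_e(p,W)\leq P_e(p,V)$ for every $p\in\Delta_\X$.
\end{itemize}
If $q=2$, these conditions hold if and only if $V$ is degraded from $W$. If $q\geq3$, they are strictly weaker than degradation.
\end{mythe}
\begin{proof}
The equivalence follows from \eqref{eqgG} and Proposition \ref{propExact}. For $q=2$, the second condition is equivalent to degradation by Blackwell's theorem on dichotomies \cite{Blackwell}.

For $q=3$, let $W$ output the unordered pair formed by its input and one of the two other letters, chosen uniformly. Let $V$ be the erasure channel with erasure probability $3/4$. If the entries of $p$ are $a_1\geq a_2\geq a_3$, then
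$$1-P_e(p,W)=a_1+\frac{a_2}2\geq a_1+\frac{a_2+a_3}4=1-P_e(p,V).$$
Every possible output of a channel degraded from $W$ can be reached from at least two inputs, so $V$ is not degraded from $W$. For $q>3$, let the additional letters act in both channels as copies of one of the three letters.
\end{proof}

The second condition of Theorem \ref{theExact} is the ordering by min-entropy leakage, which was compared with degradation in \cite{Alvim}. What the theorem adds is its equivalence with the comparison of block codes.

\subsection{The topology generated by codes}

The next lemma is the uniqueness of the spectral measure in extreme value theory (see \cite{Molchanov}). We include a proof for completeness.

\begin{mylem}
\label{lemUnique}
If $\mu,\nu\in\MPb$ and $g_\mu=g_\nu$, then $\mu=\nu$.
\end{mylem}
\begin{proof}
See Appendix \ref{appUnique}.
\end{proof}

\begin{mythe}
\label{theTop}
We have:
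\begin{itemize}
\item Two channels are equivalent if and only if every code has the same error probability over both.
\item The noisiness topology is the coarsest topology on $\DMCo$ that makes all the mappings $P_{e,\C}$ continuous.
\item The noisiness topology is induced by the metric
$$\sup_{n\geq1}\;\max_{\C\subset\X^n}\frac1n\left|\log\frac{1-P_{e,\C}(W)}{1-P_{e,\C}(V)}\right|.$$
\end{itemize}
\end{mythe}
\begin{proof}
The mapping $\mu\mapsto(G_\mu(\C))_\C$ is injective on $\MPb$ by Proposition \ref{propExact} and Lemma \ref{lemUnique}. This proves the first claim. It is continuous into a product of real lines, because $\mu\mapsto\mu^n$ is weak-$\ast$ continuous. A continuous injection from a compact space to a Hausdorff space is a homeomorphism onto its image. Restricting it to finitely supported measures proves the second claim.

By Proposition \ref{propExact}, the displayed expression is the uniform distance on $\Delta_\X$ between $\log g_\mu$ and $\log g_\nu$, where $\mu$ and $\nu$ are the Blackwell measures of $W$ and $V$. On $\Delta_\X$ we have $g_\mu\geq1/q$ and $|g_\mu(a)-g_\mu(a')|\leq\|a-a'\|_1$. Weak-$\ast$ convergence of measures gives pointwise convergence of these functions, and hence uniform convergence of their logarithms. So $\mu\mapsto\log g_\mu$ is also a continuous injection, and the same argument proves the third claim.
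\end{proof}

\section{A Fano inequality without the size of the code}

A code can have a small error probability and a large equivocation only if the posterior probability of the transmitted codeword is occasionally very small. Its logarithm then has a large variance. We show that this forces the equivocation to grow so fast under additional erasures that it would become infinite, unless the error probability grows as well.

The argument is modeled on the differential inequality between entropy and varentropy that Salez used to prove cutoff for diffusions \cite{Salez}. Differentiating the equivocation in an erasure probability is standard in EXIT analysis \cite{EXIT}, and variance bounds for the information density of codes appear in \cite{PolyVerdu}.

\subsection{Differential inequalities}
\label{subsecDiff}

Fix a $B$-bounded channel $U$, a code $\C\subset\X^n$ and a real number $d$ with $0\leq d\leq d(\C,U)$. Given a prior $\pi$ on $\C$ and $s\in[0,1]$, let $X\sim\pi$ and let $Y$ be the output of $U_s^n$. Define
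$$F=-\log P(X|Y),\qquad F_i=-\log P(X|Y_{\sim i}),$$
and
$$m(s)=\E F=H(\pi,U_s^n),\qquad\delta_c(s)=\E[1-e^{-F}\,|\,X=c],\qquad\delta(s)=\E[1-e^{-F}].$$
Here $c$ ranges over the support of $\pi$. The number $\delta(s)$ is the error probability of the decoder that samples from the posterior.

\begin{mylem}
\label{lemDiff}
The function $m$ is a non-decreasing polynomial on $[0,1]$, and each $\delta_c$ is non-decreasing. For every $s\in[0,1]$,
\begin{align}
\sum_{i=1}^n\E(F-F_i)^2&\leq(B+2)\,m'(s),\label{eqEnergy}\\
d\,\delta(s)&\leq2m'(s).\label{eqDistance}
\end{align}
\end{mylem}
\begin{proof}
See Appendix \ref{appDiff}.
\end{proof}

\begin{myprop}
\label{propCore}
Let $0\leq s<t\leq1$ and $0<b\leq1$. If $\delta_c(t)\leq1-b$ for every $c$ in the support of $\pi$, then
$$m(s)\leq\frac{(B+3)\,\delta(t)}{b^2(t-s)}\,\min\left\{1,\;2\exp\left(-\frac{b(t-s)\sqrt d}{6\sqrt{B+2}}\right)\right\}.$$
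\end{myprop}
\begin{proof}
Consider any erasure probability in $[0,t]$, and let $Z=1-e^{-F}$. A subscript $c$ denotes conditioning on $X=c$. We have
\begin{align*}
b\,\E_cF\leq(1-\delta_c)\E_cF&=\E_c[Fe^{-F}]+\Cov_c(F,Z)\\
&\stackrel{(a)}{\leq}\delta_c+\sqrt{\delta_c\Var_c(F)},
\end{align*}
where (a) uses $Fe^{-F}\leq Z$ and $\Var_c(Z)\leq\E_cZ^2\leq\delta_c$. The outputs are independent given $X=c$. Hence \eqref{eqES} and \eqref{eqEnergy} give $\sum_c\pi(c)\Var_c(F)\leq(B+2)m'$. Averaging over $c$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}
\label{eqODE}
b\,m\leq\delta+\sqrt{(B+2)\,\delta\,m'}\qquad\text{on }[0,t].
\end{equation}

If $\delta(t)=0$, this gives $m=0$ on $[0,t]$. Otherwise let $u=m-\delta(t)/b$, and suppose that $u(s)>0$. Then $u>0$ on $[s,t]$. Since $\delta\leq\delta(t)$ on this interval, \eqref{eqODE} gives
$$\left(-\frac1u\right)'=\frac{u'}{u^2}\geq\frac{b^2}{(B+2)\delta(t)}.$$
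Integrating over $[s,t]$ shows that $u(s)\leq\frac{(B+2)\delta(t)}{b^2(t-s)}$. This bound also holds if $u(s)\leq0$. As $b(t-s)\leq1$, we conclude that
\begin{equation}
\label{eqFirst}
m(s)\leq\frac{(B+3)\delta(t)}{b^2(t-s)}.
\end{equation}

If $d<1$, the minimum in the statement equals 1 and we are done. If $d\geq1$, inserting \eqref{eqDistance} in \eqref{eqODE} gives
$$b\,m\leq\left(\frac2d+\sqrt{\frac{2(B+2)}d}\right)m'\leq3\sqrt{\frac{B+2}d}\;m'.$$
Therefore
$$m(s)\leq m\left(\frac{s+t}2\right)\exp\left(-\frac{b(t-s)\sqrt d}{6\sqrt{B+2}}\right).$$
Applying \eqref{eqFirst} at $(s+t)/2$ completes the proof.
\end{proof}

\subsection{The Fano inequality}

A decoder that succeeds on every codeword does not immediately give the hypothesis of Proposition \ref{propCore}, because a codeword that attracts the errors of many others may have a small posterior probability. We correct this by increasing the prior weights of such codewords.

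\begin{myprop}
\label{propDecoder}
Let $U$, $\C$ and $d$ be as in Section \ref{subsecDiff}. Let $0\leq s<t\leq1$ and $0<\beta<1$. Suppose that a decoder for $\C$ over $U_t$ satisfies $e_c\leq1-\beta$ for all $c\in\C$. For every prior $\pi$ on $\C$, with $\bar e=\sum_c\pi(c)e_c$, we have
$$H(\pi,U_s^n)\leq\frac{8(B+3)\,\bar e}{\beta^5(t-s)}\,\min\left\{1,\;2\exp\left(-\frac{\beta^2(t-s)\sqrt d}{12\sqrt{B+2}}\right)\right\}.$$
\end{myprop}
\begin{proof}
Let $D$ be the decoder and $T=U_t^n$. For $c\neq c'$, let $A(c,c')$ be the probability of decoding $c'$ when $c$ is sent, and put $A(c,c)=0$. The row sums of $A$ are $e_c\leq1-\beta$. So the row vector $w=\sum_{k\geq0}\pi A^k$ is finite and satisfies $w=\pi+wA$. We have
$$\sum_cw(c)e_c=\bar e+\sum_c(wA)(c)e_c\leq\bar e+(1-\beta)\sum_c(wA)(c)=\bar e+(1-\beta)\sum_cw(c)e_c,$$
hence $\sum_cw(c)e_c\leq\bar e/\beta$.

Let $|w|=\sum_cw(c)$, and define $m$, $\delta_c$ and $\delta$ using the prior $w/|w|$. By \eqref{eqBasic},
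\begin{equation}
\label{eqWeighted}
|w|\,\delta(t)\leq2\sum_cw(c)e_c\leq\frac{2\bar e}\beta.
\end{equation}
For every $c$ with $w(c)>0$,
\begin{align*}
1-\delta_c(t)=w(c)\sum_y\frac{T(y|c)^2}{(wT)(y)}&\stackrel{(a)}{\geq}w(c)\frac{\big(\sum_yD(c|y)T(y|c)\big)^2}{\sum_yD(c|y)(wT)(y)}\\
&=\frac{w(c)(1-e_c)^2}{w(c)(1-e_c)+(wA)(c)}\stackrel{(b)}{\geq}\frac{\beta^2}2.
\end{align*}
Here (a) follows from $D(c|y)\leq1$ and the Cauchy--Schwarz inequality, and (b) follows from $wA\leq w$. Thus Proposition \ref{propCore} applies with $b=\beta^2/2$. Since $\pi\leq w$, \eqref{eqGradient} gives $H(\pi,U_s^n)\leq H(w,U_s^n)=|w|\,m(s)$. The result now follows from \eqref{eqWeighted}.
\end{proof}

For $0<\eps\leq1$, define
$$L_\eps=\frac{16}\eps\left(3+\log\frac{2q}\eps\right).$$

\begin{mythe}
\label{theFano}
Let $V$ be any channel, $0<\eps\leq1$ and $0<\beta<1$. Suppose that a decoder for $\C\subset\X^n$ over $V^{[\eps]}$ satisfies $e_c\leq1-\beta$ for all $c\in\C$. Then for every prior $\pi$ on $\C$,
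$$H(\pi,V^n)\leq\frac{L_\eps}{\beta^5}\sum_c\pi(c)e_c.$$
\end{mythe}
\begin{proof}
Take $U$ and $B$ from Lemma \ref{lemPerturb}. Then $H(\pi,V^n)\leq H(\pi,U^n)$, and the decoder gives a decoder over $U_{\eps/2}$ with the same error probabilities. Apply Proposition \ref{propDecoder} with $s=0$ and $t=\eps/2$.
\end{proof}

The dependence on $\eps$ is optimal up to the logarithm. To see this, let $V$ be a binary symmetric channel with capacity $C(V)\in(0,\log2)$, and let $\eps=1/\sqrt n$. The capacity of $V^{[\eps]}$ is $C(V)-O(1/\sqrt n)$. By Feinstein's lemma and Chebyshev's inequality, there are codes with $\log|\C|\geq nC(V)-O(\sqrt n)$ and $P_{\max,\C}(V^{[\eps]})\leq1/2$. When a uniform codeword is sent over $V$,
$$-\log P(X|Y)=\log|\C|-\log\big(2^nV^n(Y|X)\big)+\log\big(2^nP_Y(Y)\big).$$
The last term is at least $-\sqrt n$ with probability at least $1-e^{-\sqrt n}$. The middle logarithm is a sum of $n$ i.i.d.\ variables with mean $C(V)$ and positive variance. By the central limit theorem, the left side exceeds $\sqrt n$ with probability bounded away from zero. The equivocation is therefore at least a positive constant times $1/\eps$.

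\subsection{The largest equivocation of a code}

For the least favorable prior, the term $\sqrt d$ can be improved to $d$. Let $U$, $\C$ and $d$ be as in Section \ref{subsecDiff}, and define
$$M(s)=\max_\pi H(\pi,U_s^n),$$
where $\pi$ ranges over the priors on $\C$. The function $M$ is continuous and non-decreasing.

\begin{myprop}
\label{propMax}
If $0<t\leq1$ and $M(t)<1/18$, then
$$M(0)\leq M(t)\exp\left(-\frac{t^2d}{324(B+2)^2}\right).$$
\end{myprop}
\begin{proof}
See Appendix \ref{appMax}.
\end{proof}

\section{Comparison up to a constant factor}

\subsection{Error probabilities over a more capable channel}

\begin{mythe}
\label{theTransfer}
Let $W$ be more capable than $V$ and let $0<\eps\leq1$. For every code $\C$,
\begin{equation}
\label{eqConst}
P_{e,\C}(W)\leq3L_\eps\,P_{e,\C}(V^{[\eps]}).
\end{equation}
Moreover, for every $0<\beta<1$ there are constants $K,\gamma>0$, depending only on $q$, $\eps$ and $\beta$, such that the following hold for every code with $|\C|\geq2$, where $d=d(\C,V^{[\eps]})$:
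\begin{itemize}
\item The average error probabilities satisfy
\begin{equation}
\label{eqAverage}
P_{e,\C}(W)\leq\left(\frac1{1-\beta}+Ke^{-\gamma\sqrt d}\right)P_{e,\C}(V^{[\eps]}).
\end{equation}
\item If $P_{\max,\C}(V^{[\eps]})\leq1-\beta$, then
\begin{equation}
\label{eqThreshold}
P_{\max,\C}(W)\leq Ke^{-\gamma d}\,P_{\max,\C}(V^{[\eps]}).
\end{equation}
\end{itemize}
\end{mythe}
\begin{proof}
We may assume that $|\C|\geq2$. Take $U$ and $B$ from Lemma \ref{lemPerturb}, so that $d\leq d(\C,U)$. Since $W$ is more capable than $U$, \eqref{eqBasic} and Lemma \ref{lemTensor} give
\begin{equation}
\label{eqBridge}
P_e(\pi,W^n)\leq H(\pi,U^n)\qquad\text{for every prior }\pi.
\end{equation}

Let $\eta=P_{e,\C}(V^{[\eps]})$, and let $e_c$ be the error probabilities of a maximum-likelihood decoder over $V^{[\eps]}$. Put $\C'=\{c\in\C:e_c\leq1-\beta\}$. By Markov's inequality, $|\C\setminus\C'|\leq\eta|\C|/(1-\beta)$. If $\C'$ is empty, then $P_{e,\C}(W)\leq1\leq\eta/(1-\beta)$. Otherwise let $\pi$ be uniform on $\C'$. Decoding only to $\C'$ over $W$ shows that
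$$P_{e,\C}(W)\leq\frac\eta{1-\beta}+\frac{|\C'|}{|\C|}H(\pi,U^n).$$
Redirecting the decisions that fall outside $\C'$ gives a decoder for $\C'$ over $V^{[\eps]}$, and hence over $U_{\eps/2}$, whose error probabilities are at most $e_c$. Its average error probability $\bar e$ satisfies $|\C'|\bar e\leq|\C|\eta$. Proposition \ref{propDecoder}, with $s=0$ and $t=\eps/2$, now yields
$$P_{e,\C}(W)\leq\left(\frac1{1-\beta}+\frac{L_\eps}{\beta^5}\min\left\{1,\;2\exp\left(-\frac{\beta^2\eps\sqrt d}{24\sqrt{B+2}}\right)\right\}\right)\eta.$$
This proves \eqref{eqAverage}. For $\beta=7/8$ the factor is at most $8+2L_\eps\leq3L_\eps$, which proves \eqref{eqConst}.

Now let $\lambda=P_{\max,\C}(V^{[\eps]})\leq1-\beta$. By \eqref{eqBridge}, $P_{\max,\C}(W)\leq M(0)$. Proposition \ref{propDecoder}, with $s=\eps/4$ and $t=\eps/2$, gives
$$M(\eps/4)\leq K_1\lambda e^{-\gamma_1\sqrt d}$$
for constants $K_1,\gamma_1>0$ that depend only on $q$, $\eps$ and $\beta$. Choose $d_0$ with $K_1e^{-\gamma_1\sqrt{d_0}}<1/18$, and let $\gamma_2=\eps^2/(72(B+2))^2$. If $d\geq d_0$, Proposition \ref{propMax} with $t=\eps/4$ gives $M(0)\leq K_1\lambda e^{-\gamma_2d}$. If $d<d_0$, then $M(0)\leq K_1\lambda\leq K_1e^{\gamma_2d_0}\lambda e^{-\gamma_2d}$. This proves \eqref{eqThreshold}. We take for $K$ the larger of the two prefactors, and for $\gamma$ the smaller of the two exponents.
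\end{proof}

For $W=V$, inequality \eqref{eqThreshold} is the threshold theorem announced in the introduction. If a code of large minimum distance can be decoded with success probability at least $\beta$ on every codeword, then removing the extra noise makes its error probability exponentially small in $d$. A faster decay in $d$ is impossible in general: over a fixed noisy binary symmetric channel, two closest codewords already force a maximal error probability of at least $\frac14e^{-O(d)}$.

\subsection{Characterization of the more capable ordering}

\begin{mythe}
\label{theChar}
For two channels $W$ and $V$, the following are equivalent:
\begin{enumerate}
\item $W$ is more capable than $V$.
\item For every $\eps\in(0,1]$ there is $K<\infty$ such that $P_{e,\C}(W)\leq KP_{e,\C}(V^{[\eps]})$ for every code $\C$.
\item For every $\eps\in(0,1]$ and every sequence of codes with $P_{e,\C_k}(V^{[\eps]})\to0$, we have $P_{e,\C_k}(W)\to0$.
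\item For every $\eps\in(0,1]$ there is $\lambda_0>0$ such that $P_{\max,\C}(W)\leq P_{\max,\C}(V^{[\eps]})$ for every code with $P_{\max,\C}(V^{[\eps]})\leq\lambda_0$.
\end{enumerate}
When they hold, one can take $K=3L_\eps$, and $\lambda_0$ depending only on $q$ and $\eps$.
\end{mythe}
\begin{proof}
Inequality \eqref{eqConst} shows that 1) implies 2), and 2) clearly implies 3).

Assume 1). Let $|\C|\geq2$ and $\lambda=P_{\max,\C}(V^{[\eps]})\leq1/2$. Take two codewords $c,c'$ at distance $d=d(\C,V^{[\eps]})$, with output distributions $Q,Q'$. Let
$$z_i=\sum_y\sqrt{V^{[\eps]}(y|c_i)V^{[\eps]}(y|c_i')}.$$
Then $\eps\leq z_i\leq1$ and $d=2\sum_i(1-z_i)$. We have
$$2\lambda\geq\sum_y\min\{Q(y),Q'(y)\}\stackrel{(a)}{\geq}\frac12\prod_{i=1}^nz_i^2\stackrel{(b)}{\geq}\frac12e^{-d/\eps},$$
where (a) is the Cauchy--Schwarz inequality and (b) uses $-\log z_i\leq(1-z_i)/\eps$. By \eqref{eqThreshold} with $\beta=1/2$,
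$$P_{\max,\C}(W)\leq K(4\lambda)^{\gamma\eps}\lambda.$$
This is at most $\lambda$ when $\lambda$ is small in terms of $q$ and $\eps$. So 1) implies 4).

Finally, suppose that 1) fails. By continuity, there are $p\in\Delta_\X$, $\eps>0$ and $R$ with $I(p,W)<R<I(p,V^{[\eps]})$. The coding theorem for constant composition codes \cite{CsiszarKorner} gives codes $\C_n\subset\X^n$ whose rates tend to $R$, whose compositions $p_n$ tend to $p$, and for which $P_{\max,\C_n}(V^{[\eps]})\to0$. Over $W$, the mutual information between a uniform codeword and the output is at most $nI(p_n,W)$. The usual Fano inequality gives
$$\liminf_{n\to\infty}P_{e,\C_n}(W)\geq1-\frac{I(p,W)}R>0.$$
Since $P_{e,\C}\leq P_{\max,\C}$, both 3) and 4) fail.
\end{proof}

The role of the perturbation can be expressed topologically. We say that $W$ \emph{dominates} $V$ if there is $K<\infty$ such that $P_{e,\C}(W)\leq KP_{e,\C}(V)$ for every code $\C$.

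\begin{mycor}
In $\DMCo\times\DMCo$, with the product of the noisiness topologies, the closure of the domination relation is the more capable relation.
\end{mycor}
\begin{proof}
The last part of the proof of Theorem \ref{theChar}, with $\eps=0$, shows that domination implies that $W$ is more capable than $V$. The more capable relation is closed because every $I(p,\cdot)$ is continuous. If $W$ is more capable than $V$, then it dominates $V^{[\eps]}$ for every $\eps>0$, and $V^{[\eps]}\to V$ as $\eps\to0$.
\end{proof}

The perturbation can be omitted when $V$ is bounded and the comparison has a margin.

\begin{mycor}
\label{corStrict}
Suppose that $V$ is $B$-bounded and that $I(p,W)\geq\kappa I(p,V)$ for all $p\in\Delta_\X$, where $\kappa>1$. Then the conclusions of Theorem \ref{theTransfer} hold with $V$ in place of $V^{[\eps]}$, for some $\eps>0$ that depends only on $B$ and $\kappa$. In particular, $W$ dominates $V$.
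\end{mycor}
\begin{proof}
Choose $0<\eps<e^{-B}$ with $(1-\eps)(1-\eps e^B)\geq1/\kappa$. Since $V(y|x)\geq e^{-B}P_V^o(y)$,
$$\tilde V(y|x)=\frac{V(y|x)-\eps P_V^o(y)}{1-\eps}$$
defines a channel, and $\tilde V^{[\eps]}=V$. It suffices to show that $I(p,\tilde V)\leq\kappa I(p,V)$ for every $p$.

Let $\phi(u)=u\log u$ and $X\sim p$. Then
$$I(p,V)=\sum_y\Big(\E\,\phi(V(y|X))-\phi(\E\, V(y|X))\Big),$$
where the sum is over the outputs with $P_V^o(y)>0$. The same formula gives $I(p,\tilde V)$ if $\phi$ is replaced by $\psi_y(u)=\phi\big((u-\eps P_V^o(y))/(1-\eps)\big)$. For $u\geq e^{-B}P_V^o(y)$,
$$\psi_y''(u)=\frac1{(1-\eps)(u-\eps P_V^o(y))}\leq\frac\kappa u=\kappa\phi''(u).$$
Jensen's inequality for the convex function $\kappa\phi-\psi_y$ completes the proof.
\end{proof}

Our last corollary extends the observation of \cite[Chapter 7]{Sasoglu}, that the binary symmetric channel is the hardest symmetric channel of a given capacity, to codes whose error probability decays arbitrarily slowly. It requires a strict gap between the capacities.

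\begin{mycor}
Let $0\leq\alpha<\alpha'\leq1/2$, and let $W$ be a binary-input symmetric channel with the same capacity as $\BSC(\alpha)$. For every binary code $\C$,
$$P_{e,\C}(W)\leq\frac{24}{\alpha'-\alpha}\left(3+\log\frac2{\alpha'-\alpha}\right)P_{e,\C}(\BSC(\alpha')).$$
\end{mycor}
\begin{proof}
A binary-input symmetric channel is more capable than the binary symmetric channel of the same capacity \cite[Lemma 7.1]{Sasoglu}. Let $\eps=2(\alpha'-\alpha)$. The channel $\BSC(\alpha)^{[\eps]}$ has crossover probability $\alpha+\eps(\frac12-\alpha)\leq\alpha'$, so $\BSC(\alpha')$ is degraded from it. Apply \eqref{eqConst} with $q=2$.
\end{proof}

\section{Conclusion}

Two single-letter orderings govern the comparison of channels by block codes. The exact comparison is decided by the MAP error probabilities of one letter, and it recovers both the equivalence of channels and the noisiness topology. The comparison up to a constant factor is decided, after taking the closure in this topology, by the mutual information.

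One boundary question remains open. We do not know whether a channel that is more capable than $V$ always dominates $V$ itself. Corollary \ref{corStrict} proves this for bounded $V$ when there is a multiplicative margin. A general proof would need a different argument, since the example after Theorem \ref{theFano} shows that our Fano inequality fails without the perturbation.

\appendices

\section{Proof of Lemma \ref{lemUnique}}
\label{appUnique}

Let $\Lambda_\mu$ be the measure on $\Omega=[0,\infty)^\X\setminus\{0\}$ obtained by pushing forward $d\mu(p)\,r^{-2}dr$, with $r>0$, by the mapping $(p,r)\mapsto rp$. For a non-empty set $S\subset\X$ and $a\in(0,\infty)^\X$, let
$$A_{S,a}=\{z\in\Omega:\;a(x)z(x)>1\text{ for all }x\in S\}.$$
Integrating over $r$, and writing a minimum as an alternating sum of maxima, we get
$$\Lambda_\mu(A_{S,a})=\int\min_{x\in S}a(x)p(x)\,d\mu(p)=\frac1q\sum_{\emptyset\neq S'\subset S}(-1)^{|S'|+1}g_\mu(a\mathbf 1_{S'}).$$
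So $\Lambda_\mu$ and $\Lambda_\nu$ are finite and equal on the sets $A_{S,a}$. These sets are closed under intersection, they generate the Borel $\sigma$-algebra of $\Omega$, and countably many of them cover $\Omega$. Hence $\Lambda_\mu=\Lambda_\nu$. For every Borel set $A\subset\Delta_\X$,
$$\mu(A)=\Lambda_\mu\big(\{z:\;\|z\|_1>1,\;z/\|z\|_1\in A\}\big),$$
and likewise for $\nu$. Therefore $\mu=\nu$.

\section{Proof of Lemma \ref{lemDiff}}
\label{appDiff}

Give each coordinate its own erasure probability $s_i$. Since $I(p,U_{s_i})=(1-s_i)I(p,U)$, \eqref{eqChain} shows that the equivocation is affine in each $s_i$, with slope $\E\,I(p_i,U)$. So $m$ is a polynomial, and
\begin{equation}
\label{eqDerivative}
m'(s)=\sum_{i=1}^n\E\,I(p_i,U)\geq0.
\end{equation}
Next,
$$1-\delta_c(s)=\pi(c)\left(1+\chi^2\big(U_s^n(\cdot|c)\,\big\|\,\pi U_s^n\big)\right).$$
This is non-increasing in $s$ by data processing for the $\chi^2$ divergence.

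We turn to \eqref{eqEnergy}. We first claim that
\begin{equation}
\label{eqScalar}
u^2\leq(B+2)(u-1+e^{-u})\qquad\text{for every }u\leq B.
\end{equation}
For $u\leq0$, this follows from $u-1+e^{-u}\geq u^2/2$. For $0\leq u\leq B$, we have
$$(u+2)(u-1+e^{-u})-u^2=u-2+(u+2)e^{-u}.$$
The right side vanishes at 0 and has derivative $1-(1+u)e^{-u}\geq0$, which proves the claim.

For $p\in\Delta_\X$ and $U(y|x)>0$, let $\imath_p(x,y)=\log\frac{U(y|x)}{(pU)(y)}$. Since $U$ is $B$-bounded, $\imath_p\leq B$. Under the joint distribution $p(x)U(y|x)$, the mean of $\imath_p$ is $I(p,U)$ and the mean of $e^{-\imath_p}$ is at most 1. So \eqref{eqScalar} gives
$$\sum_{x,y}p(x)U(y|x)\,\imath_p(x,y)^2\leq(B+2)I(p,U).$$
By Bayes' rule, $F_i-F$ equals 0 if $Y_i$ is erased, and it equals $\imath_{p_i}(X_i,Y_i)$ otherwise. Given $Y_{\sim i}$, the letter $X_i$ has distribution $p_i$, and $Y_i$ is its output through $U_s$. Hence
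$$\E(F-F_i)^2\leq(B+2)\,\E\,I(p_i,U).$$
Summing over $i$ and using \eqref{eqDerivative} proves \eqref{eqEnergy}.

For \eqref{eqDistance}, let $v_x$ be the vector $\sqrt{U(\cdot|x)}$. We have
$$I(p,U)\stackrel{(a)}{\geq}\sum_xp(x)\big\|v_x-\sqrt{pU}\big\|_2^2\stackrel{(b)}{\geq}\frac12\sum_{x,x'}p(x)p(x')\|v_x-v_{x'}\|_2^2.$$
Here (a) holds because the relative entropy of $Q$ with respect to $Q'$ is at least $\|\sqrt Q-\sqrt{Q'}\|_2^2$, and (b) holds because the mean of a random vector minimizes its mean squared distance to a point.

Let $\tilde p_i$ be the conditional distribution of $X_i$ given all of $Y$. By the concavity of $I(\cdot,U)$, we have $\E\,I(p_i,U)\geq\E\,I(\tilde p_i,U)$. Let $X'$ be drawn from the posterior, independently of $X$ given $Y$. Then
$$m'(s)\geq\frac12\,\E\sum_{i=1}^n\|v_{X_i}-v_{X_i'}\|_2^2\geq\frac d2\,\mathbb P(X\neq X')=\frac d2\,\delta(s).$$

\section{Proof of Proposition \ref{propMax}}
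\label{appMax}

We may assume that $|\C|\geq2$ and $d>0$. Since $U$ is $B$-bounded, all codewords have the same possible outputs, so $M>0$. Fix $s\in[0,t)$ and a prior $\pi$ that attains $M(s)$. We use the notation of Section \ref{subsecDiff} for this prior, and we abbreviate $m=m(s)$, $m'=m'(s)$ and $\delta=\delta(s)$. The support of $\pi$ has at least two elements, so $F$, the $F_i$ and $\delta$ are positive. By \eqref{eqDistance}, so is $m'$.

By \eqref{eqGradient}, the partial derivative of the equivocation with respect to $\pi(c)$ is $\E_cF$. At a maximizing prior, these derivatives are equal on the support of $\pi$. Thus
\begin{equation}
\label{eqEqual}
\E_cF=m\qquad\text{whenever }\pi(c)>0.
\end{equation}
We bound $J=\sum_c\pi(c)\Ent_c(F^2)$ from above and from below.

\vspace{2mm}
\emph{Upper bound.} Write $F=\log(1+\rho)$ and $F_i=\log(1+\rho_i)$, where $\rho$ and $\rho_i$ are the posterior odds against $X$. Boundedness gives $\rho\leq e^B\rho_i$, so $F\leq e^BF_i$ by concavity. The function $z^2\log z^2-z^2+1$ and its derivative vanish at $z=1$, and its second derivative is $4(1+\log z)$. Hence it is at most $2(B+1)(z-1)^2$ on $(0,e^B]$. Apply \eqref{eqEnt}, conditionally on $X$, with $Z=F^2$ and $Z_i=F_i^2$, and take $z=F/F_i$. Together with \eqref{eqEnergy}, this gives
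\begin{equation}
\label{eqJUpper}
J\leq2(B+1)\sum_{i=1}^n\E(F-F_i)^2\leq2(B+2)^2m'.
\end{equation}

\vspace{2mm}
\emph{Lower bound.} As in \cite{Falik}, Jensen's inequality under the measure tilted by $F^2$ gives
$$\Ent_c(F^2)\geq\E_cF^2\,\log\frac{\E_cF^2}{(\E_cF)^2}.$$
Let $v=\E F^2$. By \eqref{eqEqual} and the convexity of $u\mapsto u\log(u/m^2)$, we get $J\geq v\log(v/m^2)$.

Let $A$ be the event $F\geq\log2$. Then $\mathbb P(A)\leq2\delta$. For each output $y$, at most one codeword has a posterior probability $r>1/2$. If there is one, it contributes $r\log(1/r)\leq1-r$ to $H(X|Y=y)$, while the others contribute at least $(1-r)\log2$. Therefore $m\leq3\,\E[F\mathbf 1_A]$, and the Cauchy--Schwarz inequality gives $m^2\leq18\delta v$. Using $\delta\leq m<1/18$ and then \eqref{eqDistance}, we obtain
\begin{equation}
\label{eqJLower}
J\geq\frac{m^2}{18\delta}\log\frac1{18m}\geq\frac{d\,m^2}{36m'}\log\frac1{18m}.
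\end{equation}

\vspace{2mm}
\emph{Integration.} Let $\ell(s)=\log\frac1{18M(s)}$, which is positive and continuous on $[0,t]$. Inequalities \eqref{eqJUpper} and \eqref{eqJLower} give
$$\frac{m'}m\geq\frac{\sqrt{d\,\ell(s)}}{9(B+2)}.$$
We have $M(s+h)\geq m(s+h)$ for $h\geq0$, with equality at $h=0$. So the upper right Dini derivative of $\sqrt\ell$ at $s$ is at most $-\sqrt d/(18(B+2))$. This holds for every $s\in[0,t)$, and $\sqrt\ell$ is continuous. Hence
$$\sqrt{\ell(0)}\geq\sqrt{\ell(t)}+\frac{t\sqrt d}{18(B+2)}.$$
Squaring gives $\ell(0)\geq\ell(t)+t^2d/(324(B+2)^2)$, which is the claim.

\begin{thebibliography}{99}

\bibitem{Blackwell} D. Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol. 24, pp. 265--272, 1953.

\bibitem{Buscemi} F. Buscemi, ``Degradable channels, less noisy channels, and quantum statistical morphisms: An equivalence relation,'' \emph{Probl. Inf. Transm.}, vol. 52, pp. 201--213, 2016.

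\bibitem{NasserTop} R. Nasser, ``Topological structures on DMC spaces,'' arXiv:1701.04467, 2017.

\bibitem{NasserCont} R. Nasser, ``Continuity of channel parameters and operations under various DMC topologies,'' arXiv:1701.04466, 2017.

\bibitem{KornerMarton} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}, Colloq. Math. Soc. J\'anos Bolyai, vol. 16. North-Holland, 1977, pp. 411--423.

\bibitem{Sasoglu} E. \c{S}a\c{s}o\u{g}lu, ``Polar coding theorems for discrete systems,'' Ph.D. dissertation, EPFL, 2011.

\bibitem{AGK} R. Ahlswede, P. G\'acs, and J. K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Geb.}, vol. 34, pp. 157--177, 1976.

\bibitem{LiuVHV} J. Liu, R. van Handel, and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol. 2, pp. 103--163, 2019.

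\bibitem{TillichZemor} J.-P. Tillich and G. Z\'emor, ``Discrete isoperimetric inequalities and the probability of a decoding error,'' \emph{Combin. Probab. Comput.}, vol. 9, pp. 465--479, 2000.

\bibitem{Pernice} F. Pernice, O. Sprumont, and M. Wootters, ``List-decoding capacity implies capacity on the $q$-ary symmetric channel,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2025.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{Alvim} M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, and G. Smith, ``Measuring information leakage using generalized gain functions,'' in \emph{Proc. IEEE Computer Security Foundations Symp.}, 2012, pp. 265--279.

\bibitem{Molchanov} I. Molchanov, ``Convex geometry of max-stable distributions,'' \emph{Extremes}, vol. 11, pp. 235--259, 2008.

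\bibitem{Salez} J. Salez, ``Cutoff for non-negatively curved diffusion processes,'' arXiv preprint, 2025.

\bibitem{EXIT} A. Ashikhmin, G. Kramer, and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, pp. 2657--2673, 2004.

\bibitem{PolyVerdu} Y. Polyanskiy and S. Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, pp. 5--21, 2014.

\bibitem{CsiszarKorner} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

\bibitem{Falik} D. Falik and A. Samorodnitsky, ``Edge-isoperimetric inequalities and influences,'' \emph{Combin. Probab. Comput.}, vol. 16, pp. 693--712, 2007.

\end{thebibliography}

\end{document}
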